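# Autonomic Reactive Systems with Persistent State: Tight Regret Bounds for Black-Box Repair

Claude

*Autonomous unpublished manuscript*

***Abstract*— A reactive system can repair itself by trying candidate fixes on duplicate copies and learning which one to deploy. Seshia showed that the regret per round vanishes if no state that matters is carried between rounds. We determine what is possible when state persists and the environment reacts to the system's outputs.**

Suppose there are $m$ candidate repairs, with $S\ge2$ states and $q\ge2$ possible outputs. A strategy runs $k$ black-box copies in step with the input, and before each round it picks the one copy whose output the environment will see. When $m$ exceeds a constant multiple of $k$ and the horizon is long enough, we prove that the optimal regret per round is $\Theta(\min\{1,\sqrt{S\min\{q,k\}}/k\})$. It stays bounded away from zero whenever $k<m$. Our strategy also applies to binary prediction with $n$ experts against an adversary who sees only the predictions. Over long horizons it attains any fixed positive regret per round with $O(n^{1/3}\log n)$ bits of memory, where the previous bound was about $\sqrt n$.

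## I. Introduction

Routers, servers and controllers must keep running after a bug is found. Seshia [1] proposed that such a system run a hidden duplicate, which tries candidate repairs on the live input while a checker reports success or failure. Choosing among $m$ repairs then becomes a multi-armed bandit problem [2]. In $T$ rounds, the learner suffers only $O(\sqrt{Tm\ln m})$ more failures than the best repair.

That framework is meant to cover any environment, including a malicious one. Its one assumption, *state renewal*, concerns the system. The bandit model needs the verdict on a repair to be unaffected by the state in which the round begins.

Counters, caches and protocol variables all violate this condition. The learner must then know the state that a repair *would have reached*, and it loses that state when it stops running the repair. Meanwhile, an environment that watches the outputs can work out which repairs are being kept up to date and turn against them.

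This paper asks how much parallelism it takes to make up for persistent state. Let $k$ be the number of copies, $S$ the number of states, $q$ the number of outputs, and $\bar q=\min\{q,k\}$. In the black-box model of Section II, we prove the following.

- *A repair strategy for systems with state:* The strategy RENT has regret $O(T\sqrt{S\bar q}/k+\sqrt{STm\ln m})$ against every environment that sees only the deployed outputs (Theorem 1). The linear term does not depend on $m$.
- *A matching lower bound:* For $S,q\ge2$ and $m$ at least a large constant times $k$, the long-run regret of RENT is optimal up to an absolute constant (Theorem 2). For fixed $S$, the regret per round is of order $1/k$ with one-bit outputs, and of order $1/\sqrt k$ with $k$ or more possible outputs.
- *The necessity of state renewal:* Sublinear worst-case regret is possible if and only if $S=1$ or $k\ge m$ (Theorem 3). One bit of state rules it out, even if the environment sees only whether the system failed.
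- *Prediction with less memory:* For binary prediction with $n$ experts against an adversary who sees only the predictions, $O(n^{1/3}\log n)$ bits suffice for any fixed positive regret per round over long horizons (Theorem 4).

**Related Work.** Feige, Koren and Tennenholtz [5] study competition with finite-state policies, given one observation per round and an *oblivious* environment. They obtain regret $O(\sqrt{mS}\,T\log\log T/\log^{1/4}T)$ and a lower bound of $\Omega(T/\log^{3/2}T)$. Recovering a lost state by guessing it is their idea. Our environment reacts, and Theorem 3 shows that sublinear regret is then lost.

Pools of sampled experts are standard in memory-bounded learning [7]–[11]. The closest work is that of Peng and Rubinstein [9]. With $M$ bits and an adversary who sees the chosen expert, they obtain regret $\tilde O(\sqrt{nT/M}+T\sqrt n/M)$, and they prove that about $\sqrt n$ bits are necessary. For binary prediction they note that differential privacy also leads to a threshold of about $\sqrt n$. Woodruff, Zhang and Zhou [10] treat binary prediction when the best expert errs rarely. We borrow two ideas from [9]: an environment that penalizes the experts in use, and a long-term list of experts that have beaten a short-term learner.

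Our credit counters resemble those of Misra and Gries [12]. Stability as a defense against adaptive inputs appears in robust streaming [13]. Our leave-one-out argument is close to those of Feldman and Steinke [14] and Blanc [15] in adaptive data analysis. Lemma 1 is an analogue of a subadditivity property of Hellinger distance that goes back to Jayram [16]. The scores in our lower bounds are modeled on fingerprinting codes [17], [18].

## II. Framework

### A. Terminology

A fault model supplies $m\ge2$ *repairs*. Each is a transition system on the states $[S]=\{1,\dots,S\}$ with a known initial state. A *configuration* is a pair $z=(i,s)$ of a repair and a state.

The input of a round determines the next state of every configuration and its output in $[q]$, where $q\ge2$. It also determines which outputs the checker accepts. These tables are arbitrary. A configuration earns *reward* 1 if its output is accepted. Otherwise it *fails* and earns 0.

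A *strategy* controls $k$ copies of the system. Before each round it loads a configuration into each copy and *deploys* one of them. After the round it sees the next state, output and reward of each copy. This is its only access to the input, and it cannot replay earlier inputs. Its memory and computation are unrestricted.

The *environment* chooses each input as a possibly randomized function of the earlier outputs of the deployed copies. It knows the strategy, but sees neither its coins nor the other copies.

The *true run* of repair $i$ is its execution from its initial state on the inputs that actually occur. We write $r_t^i$ for its reward in round $t$, and $\rho_t$ for the reward of the deployed copy.

### B. Overview of Approach

RENT keeps a pool of executions started from guessed states and deploys a random member. Members earn credit when they succeed and pay a common rent. A member with no credit is evicted.

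The analysis compares both the deployed copy and the true runs with the rent. First, the rent is paid out of the pool's earnings, so the deployed copy earns nearly as much as the rent.

Second, suppose a true run earns much more than the rent. Then there are many rounds in which a correct guess of its state would have produced a permanent member. Since the pool is small, such rounds should be rare.

The difficulty is that the environment might favor a true run only while it is absent from the pool. To do so it must detect that absence from the outputs. We show that the outputs reveal too little.

## III. Online Learning with State: Formulation and Theoretical Results

### A. The Repair Problem

**Definition 1** *The* regret *of a strategy over $T$ rounds is*
$$E\Big[\max_{i\in[m]}\sum_{t=1}^T(r_t^i-\rho_t)\Big].$$
*The* optimal regret *is the least regret that a strategy can guarantee against all environments.*

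The comparison is on the inputs that occurred. A comparison on the inputs that another repair would have provoked is hopeless even without state [6].

Two cases are classical. If $S=1$, the bandit algorithm Exp3.P has regret $O(\sqrt{Tm\ln m})$ [2], [3]. If $k\ge m$, one can keep every true run and apply exponential weights. On $N$ options and at most $\ell$ rounds, that algorithm's weighted average reward is within $\sqrt{\ell\ln N}$ of the best option's total, for every reward sequence in $[0,1]$ [4].

### B. The RENT Strategy

Figure 1 gives the strategy. It uses $u=\lfloor k/5\rfloor$ and the smooth step
$$\sigma(x)=\sin^2\!\big(\tfrac\pi2\min\{1,\max\{0,x\}\}\big).$$

---

**Strategy RENT**

**Parameters:** integers $1\le\beta\le u$ and $\ell\ge1$. Put $\Gamma=5u+\bar q\ell/u$.

**Initialization:** $w_i=1$ for each repair $i$.

**At the start of each block of $\ell$ rounds:** empty the pool and set $p_i=\frac{w_i}{2\sum_jw_j}+\frac1{2m}$.

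**At each round $t$, with $N$ members in the pool:**

1. Draw a mode: *low* with probability $\sigma(2-N/u)$, *high* with probability $\sigma(N/u-3)$, and *middle* otherwise.
2. In low mode, deploy each member with probability $1/(3u)$, and a fixed default configuration with the remaining probability. In the other modes, deploy a uniformly random member. Run all members.
3. Set the rent $y_t$ to $0$, $\rho_t$ or $1$ in low, middle or high mode, respectively.
4. Add each member's reward to its credit and subtract $y_t$. Add $1/(uN_j)$ to the *visibility* $V_j$ of member $j$, where $N_j$ counts the members, including $j$, that gave the same output as $j$. Evict members with credit 0.
5. If $y_t=0$, admit $\beta$ members with credit 1 and visibility 0. Each starts independently in configuration $(i,s)$ with probability $p_i/S$.

**At the end of each block:** let $I_j$ indicate that member $j$ is still in the pool. Set
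$$g_i=\frac1\Gamma\sum_{j\text{ admitted with repair }i}(I_j+V_j),\qquad w_i\leftarrow w_i\Big(1+\frac{g_i}{2mp_i}\Big).$$

---

Fig. 1. **The RENT strategy.** The last block may be shorter than $\ell$.

No member is admitted when $N\ge4u$, so $N<5u$ always. Low mode requires $N<2u$. Hence $k$ copies suffice.

In one round, the total visibility grows by $1/u$ times the number of distinct outputs in the pool. Therefore
$$\sum_i g_i\le1.\tag{1}$$

**Theorem 1** *For all $m,S,q,k,T$, the optimal regret is*
$$O\Big(\frac{\sqrt{S\bar q}}k\,T+\sqrt{STm\ln m}\Big).$$
*For $5\le k<m$, RENT with suitable $\beta$ and $\ell$ attains this bound.*

The proof uses three lemmas. Let $F(a,b)=(a-b)^2/(a+b)$, with $F(0,0)=0$. The *triangular discrimination* of two laws on a finite set is
$$\Delta(P,Q)=\sum_xF(P(x),Q(x)).$$

**Lemma 1** *(a) Every event $\mathcal E$ satisfies $P(\mathcal E)\le3Q(\mathcal E)+\Delta(P,Q)$.*

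*(b) Let $P,Q$ be laws of a finite sequence. Let $\Delta_t$ be the discrimination between their conditional laws of the $t$-th term given the prefix before it. Set $\Delta_t=0$ if either law gives that prefix probability zero. Then $\Delta(P,Q)\le4E_Q\sum_t\Delta_t$.*

*Proof:* Part (a) follows from $F(a,b)\ge a-3b$.

For (b), take a prefix with probabilities $a,b>0$ and next-term laws $P',Q'$. Put $\theta=a/(a+b)$ and $M=\theta P'+(1-\theta)Q'$. Then
$$\sum\frac{P'Q'}M=1-\theta(1-\theta)\sum\frac{(P'-Q')^2}M\ge1-\Delta(P',Q'),$$
because $M\ge\theta(1-\theta)(P'+Q')$. Since $F(a,b)=a+b-4ab/(a+b)$,
$$\sum_xF(aP'(x),bQ'(x))-F(a,b)\le\frac{4ab}{a+b}\Delta(P',Q')\le4b\,\Delta(P',Q').$$
The left side is zero if $ab=0$. Now sum over all prefixes. ■

**Lemma 2** *Consider one block, conditioned on everything before it and on the environment's coins. With sums taken over the block, put $D_i=(\sum_t(r_t^i-y_t))^+$ and $A=372\,S\Gamma/\beta$. Then*
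$$E\Big(\sum_t(y_t-\rho_t)\Big)^+\le\frac{\beta\ell}{3u}+3\sqrt\ell,\tag{2}$$
$$E\,D_i\le A\Big(1+\frac{E\,g_i}{p_i}\Big)\quad\text{for every }i.\tag{3}$$

*Proof of (2):* Let $c_t$ be the change in total credit in round $t$, and put
$$\xi_t=\frac{c_t-\beta}{3u}+y_t-\rho_t.$$
Condition on the past, the current input and the mode. Let $R$ be the total reward of the members. Before admissions, the total credit changes by $R-Ny_t$.

- In low mode, this change is $R\le3u\,E\rho_t$.
- In middle mode, it is $R-N\rho_t$, which has mean zero.
- In high mode $N>3u$, and it is $N(E\rho_t-1)\le3u(E\rho_t-1)$.

Admissions add at most $\beta$, so $E\xi_t\le0$ in each case. Also $|\xi_t|\le3$.

The total credit starts at zero and stays nonnegative. Hence $\sum_t(y_t-\rho_t)\le\beta\ell/(3u)+\sum_t\xi_t$. The last sum is bounded above by a mean-zero martingale of variance at most $9\ell$. This gives (2).

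*Proof of (3):* Draw in advance $\beta$ *tickets* for each round. Ticket $j$ holds the configuration $z_j$ to be admitted if that round's rent is zero.

The *transcript* is the sequence of modes and deployed outputs, with each round's mode listed first. It determines the inputs and the rents. Given the transcript, the fate of a ticket depends only on its own round and configuration.

Let $\mathcal E_{t,z}$ be the set of transcripts on which $y_t=0$ and a member admitted in configuration $z$ at the end of round $t$ would survive the block.

The partial sums of $r_t^i-y_t$ move in steps of $-1$, $0$ or $1$. For each $v\in\{1,\dots,D_i\}$, take the last round in which they step from $v-1$ to $v$. That round has rent zero, and a member joining the true run of $i$ at its end keeps positive credit thereafter. Thus
$$D_i\le\sum_t\sum_{s\in[S]}\mathbf 1[\mathcal E_{t,(i,s)}].\tag{4}$$

Fix a ticket $j$ and the values of all other tickets. Let $P_z$ be the law of the transcript when $z_j=z$, and let $P_-$ be its law when ticket $j$ is deleted. After any given prefix, the two processes have the same input and the same members apart from $j$. So their conditional laws differ only while $j$ is in the pool.

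In such a round, let $N$ and $N_j$ be counted with $j$ present.

- *The mode.* The vector of square roots of the mode probabilities moves a distance of at most $\pi/(2u)$ when $N$ changes by one. Since $F(a,b)\le2(\sqrt a-\sqrt b)^2$, the discrimination is at most $5/u^2$.
- *The output in low mode.* Deleting $j$ moves mass $1/(3u)$ from an output of mass at least $N_j/(3u)$ to the default's output, which has mass at least $1/3$. The discrimination is at most $1/(3uN_j)+1/(3u^2)$.
- *The output in the other modes.* Here $N-1\ge u$. If $Q$ is the output law with $j$ and $Q'$ the law without it, then
$$\Delta(Q,Q')\le\sum\frac{(Q-Q')^2}{Q}=\frac{N-N_j}{N_j(N-1)^2}\le\frac1{uN_j}.$$

Since $N_j<5u$, the mode and output together contribute at most $31/(uN_j)$. Lemma 1(b) gives
$$\Delta(P_-,P_z)\le124\,E[V_j\mid z_j=z].$$

Let $t$ be the round of ticket $j$. The actual law $P$ is a mixture of the laws $P_{z'}$. Apply Lemma 1(a) to pass from each $P_{z'}$ to $P_-$, and again to pass from $P_-$ to $P_z$. Since $P_z(\mathcal E_{t,z})=E[I_j\mid z_j=z]$, we obtain
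$$P(\mathcal E_{t,z})\le372\,E[I_j+V_j\mid z_j=z]+124\,E\,V_j.$$
This remains true after averaging over the other tickets.

Sum over all tickets and all $z=(i,s)$, each of which has probability $p_i/S$. By (4) and (1),
$$\beta\,E\,D_i\le372\,\frac S{p_i}\,\Gamma\,E\,g_i+124\,S\Gamma,$$
which implies (3). ■

**Lemma 3** *For $i\in[m]$, let $X_b^i,Y_b^i\in[0,H]$ be adapted sequences with $E[X_b^i\mid\text{past}]\le E[Y_b^i\mid\text{past}]$. Then*
$$E\max_i\sum_bX_b^i\le2E\max_i\sum_bY_b^i+5H\ln m.$$

*Proof:* For $v=(X-2Y)/(5H)$, we have
$$e^v\le1+v+v^2\le1+\frac{6(X-Y)}{25H}.$$
So $\exp(\sum_b(X_b^i-2Y_b^i)/(5H))$ has mean at most 1. Sum over $i$ and apply Jensen's inequality. ■

*Proof of Theorem 1:* Put
$$\delta=\sqrt{S\big(\bar q/k^2+(m\ln m)/T\big)}.$$
We must show that the regret is $O(\delta T)$. This is trivial if $k<5$ or $\delta>1$, and it follows from exponential weights if $k\ge m$.

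Otherwise take $\beta=\lceil\delta u\rceil$ and $\ell=\lceil S/\delta^2\rceil$. Then $\delta\ge1/k$, $\ell\le T$ and $\ell\le k^2/\bar q+1$. Hence $\Gamma=O(k)$ and $A=O(S/\delta)$, and there are $B\le2T/\ell$ blocks.

By (1), the total weight grows by a factor of at most $1+1/m$ per block. Also $g_i/(2mp_i)\in[0,1]$, and $\ln(1+x)\ge x/2$ on this range. Comparing $w_i$ with the total weight gives, on every execution,
$$\sum_{\text{blocks}}g_i/p_i\le4B+4m\ln m.$$

By (3), Lemma 3 applies to $X=D_i\le\ell$ and $Y=A(1+g_i/p_i)\le3mA$. Together with (2), it bounds the regret by
$$B\Big(\frac{\beta\ell}{3u}+3\sqrt\ell\Big)+2A(5B+4m\ln m)+5(\ell+3mA)\ln m.$$
Each term is $O(\delta T)$. Indeed, $\beta/u$, $1/\sqrt\ell$ and $A/\ell$ are all $O(\delta)$. Moreover $Sm\ln m\le\delta^2T$, and $\ell\ln m\le2T/m\le2\delta T$. ■

### C. Lower Bounds

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. If $S,q\ge2$, $m\ge Ck$ and $T\ge Ck^2$, then some environment forces every strategy to have regret at least*
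$$cT\min\{1,\sqrt{S\bar q}/k\}.$$

If also $T\ge k^2m\ln m$, Theorems 1 and 2 show that the optimal regret is
$$\Theta\Big(T\min\Big\{1,\frac{\sqrt{S\min\{q,k\}}}k\Big\}\Big).$$

In the proof, true runs have a slight edge, which makes them expensive to identify. A true run loses its edge once the deployed outputs have matched it too often.

*Proof:* Set
$$d=2\min\{\lfloor q/2\rfloor,k\},\quad K=\Big\lceil\frac{10^7k}d\Big\rceil,\quad L=\Big\lfloor\frac{dK^2}{400}\Big\rfloor,\quad\varepsilon=\min\Big\{\frac12,\sqrt{\frac S{18000\,Kk}}\Big\}.$$
Then $\varepsilon=\Omega(\min\{1,\sqrt{S\bar q}/k\})$. Choose $C$ so that $m\ge dK$ and $T\ge L$.

**The environment.** Only the outputs in $[d]$ are used, and a fixed half of them are accepted. Let $\chi(o)=1$ for an accepted output and $\chi(o)=-1$ otherwise.

In every round, the following are drawn independently for each repair $i$.

- Its transition is a uniformly random permutation of $[S]$.
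- Each state other than the true one gets a uniformly random output.
- The true state gets an output $x_t^i$ with law $P_t^i(o)=(1+\varepsilon_t^i\chi(o))/d$. Here $\varepsilon_t^i=0$ if $i$ is *suspended*, and $\varepsilon_t^i=\varepsilon$ otherwise.

Time is divided into epochs of $L$ rounds. Every repair begins each epoch unsuspended and with score zero. After seeing the deployed output $a_t$, the environment adds
$$\mathbf 1[x_t^i=a_t]-P_t^i(a_t)$$
to the score of $i$. Once the absolute value of the score reaches $K$, the repair is suspended for the rest of the epoch.

If the true configuration of $i$ is deployed, this increment lies in $[1/4,1]$. Otherwise, given the past and the strategy's choice, it has mean zero and variance at most $2/d$.

Define the *advantage* of a reward sequence $(r_t)$ to be $E\sum_t(2r_t-1)$. The regret is at least half the gap between the average advantage of the true runs and that of the strategy.

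**The true runs do well.** Let $U_i$ count the deployments of the true configuration of $i$ in an epoch, so that $\sum_iU_i\le L$. By the inequalities of Kolmogorov and Markov, $i$ is suspended in that epoch with probability at most
$$\frac{8L}{dK^2}+\frac{2E\,U_i}K.$$
The average of this over $i$ is below $0.05$. So the true runs have average advantage at least $0.95\,\varepsilon T$.

**True states are rarely identified.** Let $\mathcal F_t^i$ contain the strategy's coins, its observations of repair $i$ before round $t$, and the complete tables of all other repairs before round $t$. Let $\mu_t^i$ be the conditional law of the true state of $i$ at the start of round $t$, given $\mathcal F_t^i$.

An *exposure* of $i$ begins in round $t\ge2$ if none is in progress and $\max_s\mu_t^i(s)>3/4$. It lasts up to and including the first round in which no copy runs repair $i$. After that round, $\mu^i$ is uniform.

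To count exposures, define for $\mu\in\mathbb R_{\ge0}^S$
$$\Psi(\mu)=\inf_{v>0}\sum_sF(\mu(s),v).$$
The function $F$ is jointly convex and homogeneous of degree one. So $\Psi$ is convex, symmetric and homogeneous of degree one.

We have $\partial_vF(x,v)=1-4x^2/(x+v)^2\ge1-x/v$. For a probability vector, the infimum may therefore be restricted to $v\le1/S$. On probability vectors it follows that:

- $\Psi\le1$;
- $\Psi=0$ at the uniform law;
- $\Psi\ge F(3/4,1/2)=1/20$ if some coordinate exceeds $3/4$.

Suppose $h$ distinct states of $i$ are run in round $t$, and write $\mu=\mu_t^i$. Given $\mathcal F_t^i$ and true state $s$, their outputs have density $1+\zeta_s$ relative to uniform outputs. If $s$ is not run, then $\zeta_s=0$. In any case $|\zeta_s|\le\varepsilon$, and $\zeta_s$ has mean zero under uniform outputs.

By Bayes' rule and homogeneity, the expected value of $\Psi$ after these outputs are seen is
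$$E_{\rm unif}\,\Psi\big((\mu(s)(1+\zeta_s))_s\big).$$
For $x\ge\mu(s)/2$,
$$\mu(s)^2\,\partial_x^2F(x,v)\le\frac{32x^2v^2}{(x+v)^3}\le5v.$$
Taylor's theorem, with any fixed $v\le1/S$, now shows that $\Psi$ grows by at most $3\varepsilon^2h/S$ in expectation.

The transition then relabels the coordinates and averages those that were not run, which cannot increase $\Psi$. The new tables of the other repairs are conditionally independent of the true state of $i$.

Sum $\Psi(\mu_t^i)$ over the repairs that are not exposed. At the start of round 2 this sum is at most $k$. Each new exposure removes at least $1/20$ from it, and the end of an exposure adds nothing. Hence
$$E[\text{number of exposures}]\le20k+60\varepsilon^2kT/S.\tag{5}$$

**An exposure is worth little.** Cut the exposures into pieces at epoch boundaries. At most $k$ exposures cross each boundary, so this adds at most $kT/L$ pieces. Over the unsuspended rounds of one piece, the score increases by at most $2K+1$.

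Let $U$ count the rounds in which the true configuration of an exposed, unsuspended repair is deployed. Each such round raises that repair's score by at least $1/4$. Its other increments have conditional mean zero, and its status is determined before each round. By (5),
$$E\,U\le4(2K+1)\Big(\frac{21kT}L+\frac{60\varepsilon^2kT}S\Big)\le0.07\,T.$$

When the strategy deploys an unexposed repair $i$ in a round $t\ge2$, the deployed state is the true one with probability at most $3/4$, given $\mathcal F_t^i$. So the strategy's advantage is at most
$$\varepsilon(1+0.75\,T+0.07\,T)\le0.85\,\varepsilon T.$$
The regret is therefore at least $\varepsilon T/20$. ■

The next theorem covers the remaining values of $m$, with a weaker rate.

**Theorem 3** *If $S,q\ge2$ and $k<m$, the optimal regret is $\Omega(T/k^{7/2})$ for $T\ge512(k+1)^4$. Consequently, for fixed $m,S,q,k$, the optimal regret is $o(T)$ if and only if $S=1$ or $k\ge m$.*

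*Proof:* The two positive cases were noted in Section III-A. For the lower bound, put $M=k+1$, $K=8M^2$ and $\varepsilon=1/(4K\sqrt M)$. Let
$$f(x)=\varepsilon\min\{1,\max\{0,\tfrac12-\tfrac x{2K}\}\}.$$

The outputs are $\pm1$, and $+1$ is accepted. We use $M$ repairs and two states of each, including the initial one. All other configurations stay fixed and give independent fair outputs.

In each round, the two states of repair $i$ are swapped with probability $1/2$. Its true state outputs a sign $x_t^i$ of mean $f(Z^i)$, and its other state outputs $-x_t^i$. These draws are independent. The score $Z^i$ then increases by $a_tx_t^i$, where $a_t$ is the deployed output. Scores are reset to zero at the start of each epoch of $K^2$ rounds.

**The strategy gains little.** The function $f$ is $\varepsilon/(2K)$-Lipschitz, and $\int_0^xf\le\varepsilon K/4$ for all $x$. Scores move in steps of $\pm1$. Hence, within an epoch,
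$$\sum_tf(Z^i)\,a_tx_t^i\le\frac{\varepsilon K}4+K^2\frac{\varepsilon}{4K}=\frac{\varepsilon K}2.$$
If one of the two states of $i$ is deployed, the summand equals the conditional mean of $a_t$. Otherwise the summand has conditional mean at least $-\varepsilon^3$. So the strategy's advantage in an epoch is at most
$$M\varepsilon K/2+MK^2\varepsilon^3\le M\varepsilon K.$$

**Some true run gains more.** Consider a full epoch other than the first. Let $i$ be the least of the $M$ repairs that was not run in the preceding round. Its true state is uniform on its two states, given the strategy's view and the other true states.

Suppose first that all signs in this epoch were fair. Exchange the true state of $i$ with its other state, and negate every $x_t^i$. This preserves the law and the output of every configuration, but negates $Z^i$. Since $f(x)+f(-x)=\varepsilon$, the sum $\sum_tf(Z^i)$ would have mean $\varepsilon K^2/2$.

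The actual law of the epoch has relative entropy at most $MK^2\varepsilon^2=1/16$ from the fair law. By Pinsker's inequality, their total variation distance is below $1/4$. So the true run of $i$ has advantage at least $\varepsilon K^2/4$ in this epoch.

The other true runs have nonnegative advantage. The average over all $M$ is thus at least $\varepsilon K^2/(4M)=2M\varepsilon K$.

Each such epoch adds at least $M\varepsilon K/2$ to the expected gap in rewards. The first epoch and a final partial epoch each subtract at most that much. Since $T\ge8K^2$, the regret is $\Omega(TM\varepsilon/K)=\Omega(T/k^{7/2})$. ■

## IV. Case Study: Prediction with Little Memory

RENT is also useful when there is no state and memory is scarce. In each round, an adversary fixes advice in $[q]$ for each of $n\ge2$ experts and decides which advice is correct. The learner follows one expert and may then inspect the experts' rewards. The adversary sees only the advice that was followed. Memory is measured between rounds.

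**Theorem 4** *Let $k\ge2$ and $k\ln k\le n$. There is a learner that uses $O(k\log n)$ bits, inspects $O(k)$ experts per round, and has regret*
$$O\Big(T\sqrt{n\bar q/k^3}+nk^2\ln n\Big).$$

For binary prediction and fixed $\eta>0$, regret $\eta T$ is thus achieved with $O(n^{1/3}\log n)$ bits, once $T$ exceeds a constant times $n^{5/3}\ln n$. The algorithm of [9] uses about $\sqrt n$ bits, though it works over shorter horizons. The lower bound of [9] does not apply here, because its adversary sees which expert was followed.

*Proof:* Run the blocks of RENT with $S=1$ and $p_i=1/n$, keeping no weights or visibilities. Take $\ell=\lceil k^2/\bar q\rceil$ and $\beta=\lceil\sqrt{n\bar q/k}\,\rceil$. If $\beta>u$, the claimed bound is trivial. Otherwise $\Gamma=O(k)$ and $A=O(k/\beta)$.

Also keep a first-in first-out queue of at most $k$ experts. In each block, use exponential weights to choose among the queued experts and the proposal of RENT.

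In addition, watch one uniformly random expert $i$ during the block and compute $D_i$. At the end of the block, push $i$ onto the queue with probability $D_i/\ell$. All of this fits in $O(k\log n)$ bits.

The queue is fixed during a block. So the adversary and the exponential weights layer together form an environment that sees only the advice proposed by RENT, and Lemma 2 applies. By (1) and (3), the average of $E\,D_i$ over $i$ is at most $2A$. The total number $Q$ of pushes in $B\le T/\ell+1$ blocks therefore satisfies $E\,Q\le2AB/\ell$.

For a block that starts with $i$ outside the queue, put $X^i=D_i$ and $Y^i=n\ell\cdot\mathbf 1[i\text{ is pushed}]$. For other blocks, put $X^i=Y^i=0$. These two variables have equal conditional means.

A pushed expert stays in the queue until $k$ more pushes have occurred. Hence $\sum Y^i\le n\ell(1+Q/k)$, and Lemma 3 gives
$$E\max_i\sum_{\text{blocks}}X^i=O\Big(\frac{nT}{\beta\ell}+n\ell\ln n\Big).$$

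In any block, expert $i$ exceeds the learner's weighted average reward by at most
$$\sqrt{\ell\ln(k+1)}+X^i+\Big(\sum_t(y_t-\rho_t)\Big)^+,$$
where $\rho_t$ is the reward of RENT's proposal. Summing and using (2), the regret is
$$O\Big(T\sqrt{\frac{\ln k}\ell}+\frac{\beta T}k+\frac{nT}{\beta\ell}+n\ell\ln n\Big).$$
Substituting $\ell$ and $\beta$, and using $k\ln k\le n$, gives the theorem. ■

## V. Conclusion

Against an environment that reacts, black-box repair cannot guarantee sublinear regret for systems with persistent state unless every candidate is kept running. Parallel copies still reduce the excess failure rate. When repairs outnumber copies by a large enough constant factor, the optimal long-run rate is of order $\min\{1,\sqrt{S\min\{q,k\}}/k\}$. It depends on how much state the system carries and how much its outputs reveal, but not on the size of the repair space.

Several questions remain open. Our lower bounds do not cover strategies that replay logged inputs, or that combine the current outputs of several copies before answering. We have not optimized the transient terms in Theorems 1 and 4. Finally, we do not know whether the exponent $1/3$ is optimal for memory-bounded binary prediction.
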